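# Sharp Guarantees for Contrastive Confidence Regularization in Dense Retrieval with False Negatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense retrievers are trained by contrasting an annotated passage with sampled negatives, many of which are in fact relevant. Wang, Zhang and Nguyen (2024) added a confidence regularizer of weight $\beta$ to the Noise Contrastive Estimation (NCE) loss. They stated that noisy training becomes equivalent to clean training if every label is flipped with probability below $1/2$. We determine exactly when the two objectives have the same minimizers.

Suppose at most a fraction $h$ of each candidate list is relevant. Then an instance-dependent false negative rate $\eta$ is harmless whenever $\eta\le\beta(1-h)$, and the clean excess risk is at most $1/(1-\beta)$ times the regularized one. The condition and the factor are sharp, and no convex contrastive loss tolerates $\eta>1-h$. For dual encoders with topic-structured relevance, $\eta$ can be replaced by a spectral quantity of the annotation graph. The equivalence then holds on fixed datasets in which almost every relevant pair is unlabelled. For cosine similarity with equally likely topics and in-batch negatives, a valid $\beta$ exists exactly when each topic's annotation graph is connected.

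## 1 Introduction

Retrieval systems select, from a large collection, the passages that answer a query. Dense retrievers do this by comparing learned query and passage vectors. Their training data are incomplete, because annotators mark only a few of the relevant passages. The unmarked ones are then sampled as negatives, especially when negatives are mined from the top of a ranking (Qu et al. 2021).

Wang, Zhang and Nguyen (2024), abbreviated WZN below, proposed the contrastive confidence regularizer for this problem. Their Theorem 1 says that, if every label is more likely right than wrong, then for a suitable $\beta$ minimizing the regularized noisy risk is equivalent to minimizing the clean NCE risk. Their Theorem 2 says that such a $\beta$ exists in $[0,1]$ when similarities are bounded and there are no false positives.

That hypothesis is restrictive, since every relevant pair must be labelled with probability above $1/2$. It excludes collections in which most positives are missed, and it excludes the empirical distribution of any dataset in which some relevant candidate is never labelled. The conclusion says nothing about approximate minimizers. Moreover, read as an equality of minimizers, it needs a further hypothesis (Section 4.1).

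This paper gives a necessary and sufficient condition in its place. We first treat arbitrary relevance, negative sampling and label noise, and prove an excess risk bound (Theorem 1). We then evaluate the condition in closed form and show that the regularizer is optimal among convex contrastive losses (Theorem 2). For nonnegative dual encoders, logarithmically many labels per query are enough (Corollary 1). For signed cosine encoders, we find the exact threshold for symmetric topics (Theorem 3). We also prove noise tolerance for arbitrary topic frequencies, in a dimension that does not grow with the number of topics (Theorem 4). Finally, we bound both kinds of error made by the passage sieve of WZN.

## 2 Related Works

### 2.1 Dense Retrieval

Dual encoders are usually trained with in-batch and hard negatives (Karpukhin et al. 2020). False negatives are often handled by filtering (Qu et al. 2021).

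Our topic model extends the latent class model of Saunshi et al. (2019). In that model, Awasthi, Dikkala and Kamath (2022) show that NCE minimizers are constant on classes and form a regular simplex when classes are equally likely. Nguyen et al. (2026) study imbalanced classes. The latent class model makes the two members of a positive pair independent given their class, which is the completely annotated case $\sigma=0$ below. We allow an arbitrary annotation graph.

With correct labels, Kini et al. (2024) show that nonnegative embeddings lead to orthogonal class vectors, under a connectivity condition on the batches. HaoChen et al. (2021) introduced the spectral analysis of positive-pair graphs, for a quadratic loss.

### 2.2 Label-Noise Robust Machine Learning

The regularizer descends from peer loss (Liu and Guo 2020) and CORES² (Cheng et al. 2021). On one list it is a form of negative label smoothing, which Wei et al. (2022) relate to loss correction. Our Lemma 1 is a listwise relative of the risk decompositions in these works.

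Chuang et al. (2020) debias the contrastive loss using a given class prior. Cui et al. (2025) give a robustness criterion for contrastive losses when the noise does not depend on the instance. Their criterion places no restriction on the model class. We need assumptions on the class, but allow the noise to depend on the instance.

We also borrow three proof ideas. Laplacian optimality conditions are familiar from community recovery (Abbe, Bandeira and Hall 2016). Corollary 1 follows the sparsification argument of Spielman and Srivastava (2011). The random directions in Theorem 4 are inspired by the analysis of low-rank semidefinite programs (Mei et al. 2017).

## 3 Preliminaries

### 3.1 Problem Formalization

Let $Q$ and $P$ be finite sets of queries and passages, with true relevance $y:Q\times P\to\{0,1\}$. A training list is $L=(q,p_0,\dots,p_{n-1})$, where $p_0$ is annotated as positive and the other passages serve as negatives.

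The law of $L$ is arbitrary and may be the empirical law of a dataset. We assume only that each list contains a relevant passage. For a score function $s$, put
$$y_k=y(q,p_k),\quad s_k=s(q,p_k),\quad m=\sum_k y_k,\quad h_L=\frac mn,\quad \bar s=\frac1m\sum_k y_ks_k .$$
There are *no false positives* if $y_0=1$ always.

### 3.2 Dual-Encoders for Dense Retrieval

A *cosine encoder* assigns unit vectors $u_q,v_p\in\mathbb R^d$ and scores $s(q,p)=\langle u_q,v_p\rangle$. Let $\mathcal S_+$ be the class of scores of cosine encoders with nonnegative coordinates, in any dimension. Let $\mathcal S_{\rm all}=[0,1]^{Q\times P}$.

Relevance has *topic structure* if $Q$ and $P$ are partitioned into nonempty sets $Q_c$ and $P_c$, $c=1,\dots,C$ with $C\ge2$, and $y(q,p)=1$ exactly when $q$ and $p$ share a topic. In that case $y\in\mathcal S_+$. Topic structure is assumed only where stated.

### 3.3 Confidence Regularization

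At inverse temperature $t>0$, the NCE loss of position $k$ is $\ell_k=\log\sum_j e^{ts_j}-ts_k$. Any bounded score range can be mapped to $[0,1]$ by a shift and a change of $t$. The regularized noisy risk (Eq. 8 of WZN) and the clean risk are
$$F_\beta(s)=\mathbb E\Big[\ell_0-\frac\beta n\sum_k\ell_k\Big],\qquad R(s)=\mathbb E\Big[\frac1m\sum_k y_k\ell_k\Big].$$
As in the proof of WZN, the clean risk keeps the candidates and restores their true labels. Among scores in $[0,1]$, the function $y$ also minimizes the NCE loss in which false negatives are deleted, because it maximizes every margin.

Two risks are *equivalent* on a class if they have the same minimizers in it. Unless stated otherwise, $0\le\beta<1$.

## 4 Contrastive Confidence Regularizer

Two quantities govern the regularized risk:
$$b_L(s)=\frac1n\sum_{k:\,y_k=0}(1-\bar s+s_k),\qquad N(s)=\mathbb E[s_0-\bar s+1-y_0].$$
The first measures lost margin. The second measures what a model gains by favouring the annotated passage. Write $B=\mathbb E\,b_L$ and
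$$\omega_t=\frac1{1-h_L+h_Le^t},\qquad \beta_t=\beta+(1-\beta)\omega_t .$$
Let $\mathrm{KL}(s)$ be the expectation over lists of the divergence $\mathrm{KL}(\mathrm{softmax}(ty)\,\|\,\mathrm{softmax}(ts))$. For a risk $G$, put $\Delta G(s)=G(s)-G(y)$.

**Lemma 1.** *For every real-valued $s$,*
$$\Delta R=t\,\mathbb E[\omega_tb_L]+\mathrm{KL},\tag{1}$$
$$\Delta F_\beta=(1-\beta)\Delta R+t(\beta B-N)=t\big(\mathbb E[\beta_tb_L]-N\big)+(1-\beta)\mathrm{KL}.\tag{2}$$

### 4.1 Analysis on Two Examples

**A noise rate below $1/2$ is not sufficient.** Take one query and ten passages, nine of them relevant. One relevant passage keeps its label with probability $0.6$, and all other labels are correct. Among labelled pairs, that passage has frequency $0.6/8.6<0.07$.

At $s=y$ its softmax weight is some $w\in(1/10,1/9)$. The derivative of $F_\beta$ in its score is
$$t\Big[(1-\beta)w+\frac\beta{10}-\frac{0.6}{8.6}\Big]\ge t\Big[\frac1{10}-\frac1{90}-0.07\Big]>0\qquad(0\le\beta\le2).$$
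So the clean minimizer $y$ does not minimize $F_\beta$, although the hypotheses of WZN hold. Their appendix normalizes per pair, which replaces $\beta$ by $\beta/0.86$, so the example covers that version too.

**A noise rate below $1/2$ is not necessary.** Take four topics. In each, let the queries be the 57 lines and the passages the 57 points of the projective plane of order 7. Annotate the incident pairs only, so that 86% of the relevant pairs are never labelled. Let every list be the whole corpus.

Theorem 2 below shows that $F_{1/2}$ and $R$ are equivalent on $\mathcal S_+$ for every $t$. It also shows that the unregularized risk $F_0$ is not equivalent to $R$ for any $t\ge2$. The computation is in Appendix B.3.

### 4.2 Theoretical Analysis

Let $\lambda(\mathcal S)$ be the least $\lambda\ge0$ such that $N\le\lambda B$ on $\mathcal S$, or $\infty$ if there is none.

**Theorem 1.** *Let $y\in\mathcal S\subseteq[0,1]^{Q\times P}$. False positives are allowed.*

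*(a) If $\beta\ge\lambda(\mathcal S)$, then for every $t$ the risks $F_\beta$ and $R$ are equivalent on $\mathcal S$, both are minimized by $y$, and for all $s\in\mathcal S$,*
$$R(s)-\min R\le\frac{F_\beta(s)-\min F_\beta}{1-\beta}.\tag{3}$$

*(b) If $\mathcal S$ is convex, the risks are equivalent at a given $t$ if and only if $N\le\mathbb E[\beta_tb_L]$ on $\mathcal S$. They are equivalent for all $t$ if and only if $\beta\ge\lambda(\mathcal S)$.*

To make this explicit, suppose there are no false positives. Define the *effective noise rate* $\eta(\mathcal S)$ as the least $\eta\in[0,1]$ with
$$\mathbb E[1-s_0]\ge(1-\eta)\,\mathbb E[1-\bar s]\qquad\text{for all }s\in\mathcal S.$$
By a *convex contrastive loss* we mean a differentiable convex function of $(s_0,\dots,s_{n-1})$ that is unchanged by a common shift, is symmetric in $s_1,\dots,s_{n-1}$, and has positive partial derivatives in $s_1,\dots,s_{n-1}$. The regularized NCE loss is one.

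**Theorem 2.** *Let $y\in\mathcal S\subseteq[0,1]^{Q\times P}$ and $\eta=\eta(\mathcal S)$. Assume there are no false positives and $h_L\le h<1$.*

*(a) If $\eta\le\beta(1-h)$, the conclusions of Theorem 1(a) hold. In particular, a valid $\beta$ exists whenever $\eta<1-h$.*

*Suppose further that $h_L=h$ always, and that $\mathcal S$ is convex and closed under the pointwise product $s\mapsto sy$.*

*(b) The risks $F_\beta$ and $R$ are equivalent if and only if*
$$\eta\le(1-h)\Big(\beta+\frac{1-\beta}{1-h+he^t}\Big).$$
*When $\eta=\beta(1-h)>0$, the factor in (3) cannot be reduced.*

*(c) If $\eta>1-h$, then $y$ does not minimize the noisy risk of any convex contrastive loss on $\mathcal S$.*

The effective rate depends strongly on the model class. Let $J$ be the law of $(q,p_0)$. Let $J^\circ$ be the law of $(q,p_k)$, where $k$ is a uniformly chosen relevant position. For $f:Q\sqcup P\to\mathbb R$, define the Laplacian of $J$ by $f^\top\mathcal L_Jf=\mathbb E_J(f(q)-f(p))^2$.

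**Lemma 2.** *Assume there are no false positives.*

*(a) $\eta(\mathcal S_{\rm all})$ is the maximum of $1-J/J^\circ$ over the support of $J^\circ$.*

*(b) Under topic structure, $\eta(\mathcal S_+)$ is the least $\eta\ge0$ with $\mathcal L_J\succeq(1-\eta)\mathcal L_{J^\circ}$.*

*In both cases the class is convex and closed under $s\mapsto sy$.*

In the noise model of WZN, each relevant candidate keeps its label with some probability $\rho(q,p)\ge1-\eta_0$. For a given candidate set, it is then the annotated passage with probability $\rho(q,p)/\sum_{p'}\rho(q,p')\ge(1-\eta_0)/m$, where $p'$ ranges over the relevant candidates. Hence $\eta\le\eta_0$ for every class.

Theorem 2 therefore replaces their condition $\eta_0<1/2$ by $\eta_0<1-h$. This proves their claim when $h\le1/2$. When a tenth of each list is relevant, it allows any noise rate below 90%.

For dual encoders, the annotation graph only has to dominate the relevance graph spectrally, so it can be sparse.

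**Corollary 1.** *Assume topic structure, with $|P_c|\le|Q_c|$ and $|P_c|\le hn$ for all $c$, where $h<1$. Give each $q\in Q_c$ a fixed set of $n$ candidates containing $P_c$. Draw $r$ annotated positives for each query independently, from a query-dependent law on $P_c$ whose probabilities are all at least $(1-\eta_0)/|P_c|$. Let $\varepsilon,\delta\in(0,1)$ satisfy*
$$\eta_0+\varepsilon\le\beta(1-h),\qquad r\ge\frac4{\varepsilon^2(1-\eta_0)}\log\frac{|Q|+|P|}\delta .$$
*Then, with probability at least $1-\delta$, the conclusions of Theorem 1(a) hold on $\mathcal S_+$ for the empirical law of the $r|Q|$ resulting lists.*

The labelled fraction of the relevant pairs in topic $c$ is at most $r/|P_c|$, which may tend to zero.

### 4.3 Signed Cosine Similarity

With three or more topics, a cosine encoder cannot score all relevant pairs $1$ and all other pairs $-1$. This case needs a separate analysis.

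Assume topic structure. Let $J_c$ be a law on $Q_c\times P_c$ whose marginals $\mu_c$ and $\nu_c$ are everywhere positive. Its support is the *annotation graph* of topic $c$. Lists are drawn in two steps:

1. Draw topics $(c_0,\dots,c_{n-1})$ from any joint law with $\pi_c=\Pr(c_0=c)>0$.
2. Independently draw $(q,p_0)\sim J_{c_0}$ and $p_k\sim\nu_{c_k}$ for $k\ge1$.

In-batch negatives correspond to i.i.d. topics. Other laws model hard negatives mined from the same topic or from confusable ones.

Put $h=\max_c\mathbb E[h_L\mid c_0=c]$. Let $\sigma\in[0,1]$ be the least number such that
$$\mathrm{Cov}_{J_c}(f(q),f'(p))\le\sigma\sqrt{\mathrm{Var}_{\mu_c}f\;\mathrm{Var}_{\nu_c}f'}\qquad\text{for all }c,f,f'.$$
It is the largest of the second singular values of the matrices $J_c(q,p)/\sqrt{\mu_c(q)\nu_c(p)}$. As is standard, $\sigma<1$ exactly when every annotation graph is connected.

Call the sampling *symmetric* if $\pi$ is uniform, the set $I$ of relevant positions is independent of $c_0$, and, given $c_0$ and $I$, each $c_k$ with $k\notin I$ is uniform on the other topics.

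**Theorem 3.** *Assume symmetric sampling, $h<1$ and $d\ge C$. Put $g=C/(C-1)$ and $\theta=(1-h_L)\beta_{gt}$. Then $F_\beta$ and $R$ are equivalent on cosine encoders if and only if*
$$\sigma\,\mathbb E\Big[1-\frac{1-\theta}m\Big]\le g\,\mathbb E\theta.\tag{4}$$
*If $\sigma(1-1/n)\le\beta g(1-h)$, they are equivalent and (3) holds. For in-batch negatives this condition is $\beta\ge\sigma$, and some $\beta<1$ gives equivalence if and only if every annotation graph is connected.*

Without symmetry, we compare $F_\beta$ with the same loss on clean labels, $R_\beta=R-\frac\beta n\mathbb E\sum_k\ell_k$. Define
$$\Lambda=\max\Big\{1,\ \max_c\frac{\sum_{k\ge1}\Pr(c_k=c)}{n\pi_c}\Big\},\qquad H=\Lambda\min\{n,e^{2t}\}.$$
For in-batch negatives, $\Lambda=1$.

**Theorem 4.** *For any law of the topics, suppose that*
$$\gamma:=\beta(1-h)-\sigma>0,\qquad d\ge\min\{C+1,\ 2+27tH^2/\gamma^2\}.$$
*Then $F_\beta$ and $R_\beta$ are equivalent on cosine encoders. Every minimizer is constant on each $Q_c$ and each $P_c$. The minimizers are exactly those obtained under complete annotation, $J_c=\mu_c\otimes\nu_c$.*

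*Conversely, for every rational $h\in(0,1)$ and every $\sigma\in(\beta(1-h),1]$, the equivalence fails in some instance with these parameters and $d=C+1$.*

## 5 Passage Sieve Method

The sieve of WZN keeps a negative $p_k$ when $\ell_k\ge\frac1n\sum_j\ell_j$, that is, when $s_k\le\frac1n\sum_js_j$. Their Lemma 1 gives a sufficient condition for a passage to be discarded. Our results control both possible errors: keeping a false negative and discarding a true one.

**Corollary 2.** *In the setting of Theorem 1, suppose $\beta>\lambda=\lambda(\mathcal S)$ and $0<h_0\le h_L\le1/2$. For any $s\in\mathcal S$, the expected number of sieve errors per list, divided by $n$, is at most*
$$\frac{2\,(F_\beta(s)-\min F_\beta)}{t\,h_0\,(\beta-\lambda)}.$$

## 6 Conclusion

We have characterized when confidence regularization removes the effect of false negatives on the minimizers of NCE. The governing condition is $\eta\le\beta(1-h)$. For unrestricted scores, $\eta$ is the worst pointwise noise rate. For dual encoders with topic structure it is a spectral quantity, which can be small even when most relevant pairs are never labelled.

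## References

- Abbe, E.; Bandeira, A.; Hall, G. 2016. Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*.
- Awasthi, P.; Dikkala, N.; Kamath, P. 2022. Do more negative samples necessarily hurt in contrastive learning? *ICML*.
- Cheng, H.; et al. 2021. Learning with instance-dependent label noise: A sample sieve approach. *ICLR*.
- Chuang, C.-Y.; et al. 2020. Debiased contrastive learning. *NeurIPS*.
- Cui, J.; Zhang, Y.-G.; Liu, H.; Wang, Y. 2025. An inclusive theoretical framework of robust supervised contrastive loss against label noise. arXiv:2501.01130.
- HaoChen, J.; Wei, C.; Gaidon, A.; Ma, T. 2021. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*.
- Karpukhin, V.; et al. 2020. Dense passage retrieval for open-domain question answering. *EMNLP*.
- Kini, G.; et al. 2024. Symmetric neural-collapse representations with supervised contrastive loss: The impact of ReLU and batching. *ICLR*.
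- Liu, Y.; Guo, H. 2020. Peer loss functions: Learning from noisy labels without knowing noise rates. *ICML*.
- Mei, S.; Misiakiewicz, T.; Montanari, A.; Oliveira, R. 2017. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*.
- Nguyen, T.; Aeron, S.; Brown, D. R.; Ishwar, P. 2026. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291.
- Qu, Y.; et al. 2021. RocketQA: An optimized training approach to dense passage retrieval for open-domain question answering. *NAACL*.
- Saunshi, N.; et al. 2019. A theoretical analysis of contrastive unsupervised representation learning. *ICML*.
- Spielman, D.; Srivastava, N. 2011. Graph sparsification by effective resistances. *SIAM J. Comput.*
- Tropp, J. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wang, S.; Zhang, Y.; Nguyen, C.-T. 2024. Mitigating the impact of false negatives in dense retrieval with contrastive confidence regularization. *AAAI*. arXiv:2401.00165.
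- Wei, J.; et al. 2022. To smooth or not? When label smoothing meets noisy labels. *ICML*.

# Appendix

## A Missing Details

### A.1 Limitations and future work

1. The results concern risks and their global minimizers. We do not analyse optimization and report no experiments.
2. Theorems 1 and 2 require the class to contain $y$. The spectral results assume topic structure and do not address unseen texts.
3. Theorem 4 compares $F_\beta$ with the regularized clean risk. We do not claim equivalence with the unregularized risk in that generality, and its dimension bound is not optimized.

## B Important Proofs

### B.1 Proof for Lemma 1 and Theorem 1

**Lemma 1.** Fix a list. Put $Z(s)=\log\sum_ke^{ts_k}$ and $w=\mathrm{softmax}(ty)$. Then
$$Z(s)-Z(y)=t\sum_kw_k(s_k-y_k)+\mathrm{KL}(w\,\|\,\mathrm{softmax}(ts)).$$
The clean loss is $Z(s)-t\bar s$. Its increment is therefore the divergence term plus
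$$t\sum_kw_k\big[(s_k-y_k)-(\bar s-1)\big].$$
Relevant positions have equal weights and contribute zero in total. Each irrelevant position has weight $\omega_t/n$. This gives (1).

The regularized loss is $(1-\beta)Z(s)-ts_0+\frac{\beta t}n\sum_ks_k$. Subtracting $1-\beta$ times the clean loss leaves
$$t\Big[\beta\Big(\frac1n\sum_ks_k-\bar s\Big)-(s_0-\bar s)\Big]=t\big[\beta(b_L-1+h_L)-(s_0-\bar s)\big].$$
Subtract the value at $y$ and take expectations. This gives the first equality in (2), and the second follows from (1). ∎

**Theorem 1.** On $\mathcal S$ we have $b_L\ge0$, so $y$ minimizes $R$ by (1). Put $\Gamma=\mathbb E[\beta_tb_L]-N$, which is linear in $s-y$.

Suppose $\mathrm{KL}(s)=0$. Then $s_k-y_k$ is constant along each list. It is at most $0$ at relevant positions and at least $0$ at irrelevant ones. So on each list either $s=y$, or all positions are relevant and have the same score. In both cases $b_L$ and the integrand of $N$ vanish, so $\Delta R(s)=\Delta F_\beta(s)=0$.

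If $\Gamma\ge0$ on $\mathcal S$, then (1) and (2) show that both sets of minimizers equal $\{s:\mathrm{KL}(s)=0\}$. If $\beta\ge\lambda(\mathcal S)$, then $\Gamma\ge\beta B-N\ge0$, and the first equality in (2) gives (3). This proves (a).

Now let $\mathcal S$ be convex and suppose $\Gamma(s)<0$. The divergence is smooth and attains its minimum $0$ at $y$, so
$$\Delta F_\beta(y+\varepsilon(s-y))=\varepsilon t\,\Gamma(s)+O(\varepsilon^2)<0$$
for small $\varepsilon>0$. Thus $y$ does not minimize $F_\beta$. This proves the first claim of (b). The second follows because $\beta_t\to\beta$ uniformly over lists as $t\to\infty$. ∎

### B.2 Proof for Theorem 2

Put $A(s)=\mathbb E[1-\bar s]$. Without false positives, $N=A-\mathbb E[1-s_0]$. So $\eta$ is the least nonnegative number with $N\le\eta A$ on $\mathcal S$.

**(a)** We have $B\ge(1-h)A$, so $\lambda(\mathcal S)\le\eta/(1-h)$.

**(b)** Now $\beta_t$ is a constant. Replacing $s$ by $sy$ preserves $N$ and $A$, and lowers $B$ to $(1-h)A$. The condition of Theorem 1(b) is therefore $N\le(1-h)\beta_tA$ on $\mathcal S$, that is, $\eta\le(1-h)\beta_t$.

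If $\eta=\beta(1-h)>0$, choose a sequence of scores with $s=sy$, $A>0$ and $N/A\to\eta$. By (1), $\Delta R\ge t\omega_t(1-h)A$. By (2),
$$\frac{\Delta F_\beta}{\Delta R}=1-\beta+\frac{t(\eta A-N)}{\Delta R}\longrightarrow1-\beta.$$

**(c)** Since $\eta>0$, we have $m\ge2$. Evaluate the gradient of the loss at $(y_k)_k$. By symmetry, it has a common value $f$ at false negatives and a common value $o>0$ at true negatives. These values are the same for every list.

Swap one false negative with one true negative. Monotonicity of the gradient of a convex function then gives $f\ge o$. By shift invariance, the derivative at position $0$ is $-(m-1)f-(n-m)o$.

The derivative of the risk at $y$ in the feasible direction $sy-y$ is therefore
$$\big(mf+(n-m)o\big)\mathbb E[1-s_0]-mfA(s)\le nf\big(\mathbb E[1-s_0]-hA(s)\big).$$
As $\eta>1-h$, this is negative for some $s\in\mathcal S$. ∎

### B.3 Proof for Lemma 2 and the corollaries

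**Lemma 2.** The defining inequality for $\eta$ is $\mathbb E_J(1-s)\ge(1-\eta)\mathbb E_{J^\circ}(1-s)$. For $\mathcal S_{\rm all}$, the function $1-s$ can be the indicator of any pair. This gives (a), and the closure properties are immediate.

For cosine encoders, $1-s(q,p)=\frac12\|u_q-v_p\|^2$. Summing the Laplacian inequality over coordinates gives the defining inequality.

Conversely, take any $f$, and add a constant so that $f\ge0$. Embed each query or passage $x$ of topic $c$ as
$$\sqrt{1-\varepsilon^2f(x)^2}\,e_c+\varepsilon f(x)\,e_{C+1}.$$
On relevant pairs, $1-s=\frac{\varepsilon^2}2(f(q)-f(p))^2+O(\varepsilon^4)$. Letting $\varepsilon\to0$ in the defining inequality gives the Laplacian inequality.

Concatenating two encoders, scaled by $\sqrt a$ and $\sqrt{1-a}$, realizes a convex combination of their scores. Tensoring each embedding with the basis vector of its topic realizes $sy$. ∎

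**The second example of Section 4.1.** Within a topic, $J^\circ$ is the product of the marginals of $J$. For functions $f$ on queries and $f'$ on passages,
$$\mathbb E_{J^\circ}(f-f')^2=(\mathbb Ef-\mathbb Ef')^2+\mathrm{Var}f+\mathrm{Var}f',$$
and $\mathbb E_J(f-f')^2$ equals this minus $2\,\mathrm{Cov}_J(f,f')$. Hence $\eta(\mathcal S_+)$ is the second singular value of the normalized incidence matrix.

The incidence matrix has row and column sums $8$ and Gram matrix $7I+\mathbf 1\mathbf 1^\top$. So $\eta=\sqrt7/8\approx0.331$, while $h=1/4$. At $\beta=1/2$ we have $\eta<3/8=\beta(1-h)$. At $\beta=0$ the threshold in Theorem 2(b) is $3/(3+e^t)$, which is below $0.29$ for $t\ge2$.

**Corollary 1.** We use the matrix Chernoff bound (Tropp 2012). Let $X_i$ be independent positive semidefinite matrices of size $D$ with $\|X_i\|\le\varrho$, and let $\mu=\lambda_{\min}(\sum_i\mathbb EX_i)$. Then
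$$\Pr\Big(\lambda_{\min}\Big(\sum_iX_i\Big)\le(1-\varepsilon)\mu\Big)\le D\,e^{-\varepsilon^2\mu/(2\varrho)}.$$

Let $\mathcal L_{qp}$ be the rank-one Laplacian of a single edge. The matrix
$$T=|Q|\,\mathcal L_{J^\circ}=\sum_c\frac1{|P_c|}\sum_{q\in Q_c,\,p\in P_c}\mathcal L_{qp}$$
is deterministic. Work on its range, and put $Y_{qp}=T^{-1/2}\mathcal L_{qp}T^{-1/2}$.

Within topic $c$, the matrices $Y_{qp}$ have equal traces by symmetry. Their sum, divided by $|P_c|$, is a projection of rank $|Q_c|+|P_c|-1$. Thus
$$\|Y_{qp}\|=\frac{|Q_c|+|P_c|-1}{|Q_c|}\le2.$$

Apply the bound to the matrices $Y_{qp}/r$, one for each annotation. Here $\varrho=2/r$, $\mu\ge1-\eta_0$ and $D\le|Q|+|P|$. With probability at least $1-\delta$, we obtain $\mathcal L_J\succeq(1-\varepsilon)(1-\eta_0)\mathcal L_{J^\circ}$. Then $\eta(\mathcal S_+)\le\eta_0+\varepsilon$, and Theorem 2(a) applies. ∎

**Corollary 2.** Let $E_L=\frac1n\sum_k|s_k-y_k|$. Since $h_L\le1/2$, we have $E_L\le b_L$.

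The sieve threshold lies within $E_L$ of $h_L$, and $h_L$ is at distance at least $h_0$ from both $0$ and $1$. An error at position $k$ therefore implies $|s_k-y_k|+E_L\ge h_0$. Averaging over $k$ bounds the fraction of errors by $2b_L/h_0$. Finally, (2) gives $\Delta F_\beta\ge t(\beta-\lambda)B$. ∎

### B.4 Proof for Theorem 3

This proof and the next use the topic means $\bar u_c=\mathbb E_{\mu_c}u_q$ and $\bar v_c=\mathbb E_{\nu_c}v_p$. Put
$$a_c=\sqrt{1-\|\bar u_c\|^2},\quad a'_c=\sqrt{1-\|\bar v_c\|^2},\quad M_c=\langle\bar u_c,\bar v_c\rangle,\quad W_c=\mathbb E_{J_c}\langle u_q,v_p\rangle-M_c.$$
Applying the definition of $\sigma$ to each coordinate, and then Cauchy–Schwarz, gives
$$W_c\le\sigma a_ca'_c.\tag{5}$$

**Reduction to two numbers.** Let $\bar u,\bar v,M,W$ be the averages over topics. Let $V$ be the average of $(a_c^2+a_c'^2)/2$. Then
$$D:=1-M+\langle\bar u,\bar v\rangle=V+\frac1{2C}\sum_c\|\bar u_c-\bar v_c\|^2+\langle\bar u,\bar v\rangle\ge V+\frac{\|\bar u\|^2+\|\bar v\|^2}2.$$
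So $D\ge0$, and $W\le\sigma V\le\sigma D$ by (5). If $D=0$, then $V=0$ and $\bar u=\bar v=0$, and hence $\bar u_c=\bar v_c$. In that case all relevant pairs have score $1$.

Let $s^*$ be the score obtained by mapping topic $c$ to the vertex $x_c$ of a centred regular simplex. It equals $1$ on relevant pairs and $1-g$ on the others. The map $s'=(s+g-1)/g$ sends $s^*$ to $y$, and the losses of $s$ at $t$ equal those of $s'$ at $gt$. We apply Lemma 1 to $s'$, so that $\Delta$ is now measured from $s^*$.

Condition on $I$. By symmetry, the mean of $s_0$ is $M+W$, and every other relevant position has mean $M$. Every irrelevant position has mean $g\langle\bar u,\bar v\rangle-(g-1)M$. Therefore
$$g\,\mathbb E[b_L(s')\mid I]=(1-h_L)\Big(gD-\frac Wm\Big)\ge0,\qquad gN(s')=W\,\mathbb E\Big[1-\frac1m\Big].\tag{6}$$
Lemma 1 gives $\Delta R\ge\mathrm{KL}$ and
$$\Delta F_\beta=(1-\beta)\mathrm{KL}+t\Big(gD\,\mathbb E\theta-W\,\mathbb E\Big[1-\frac{1-\theta}m\Big]\Big).\tag{7}$$

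**Sufficiency.** Suppose $\mathrm{KL}=0$. Then $s-s^*$ is constant on each list, so $b_L(s')=0$. Since $h<1$, (6) gives $gD=W/m\le D$ for some $m$, and so $D=0$. Relevant pairs then have score $1$, so the constant is zero. Every irrelevant pair occurs in some list, so $s=s^*$.

Thus $s^*$ is the unique minimizing score for $R$. Under (4), the last term of (7) is nonnegative, because $W\le\sigma D$. So $s^*$ is also the unique minimizing score for $F_\beta$.

**Necessity.** If (4) fails, then $\sigma>0$. Choose a topic $c$ and functions $f,f'$ of mean $0$ and variance $1$ whose covariance under $J_c$ is $\sigma$. Since $d\ge C$, some unit vector $e$ is orthogonal to the simplex. Change topic $c$ only, to
$$u_q=\sqrt{1-\varepsilon^2f(q)^2}\,x_c+\varepsilon f(q)e,\qquad v_p=\sqrt{1-\varepsilon^2f'(p)^2}\,x_c+\varepsilon f'(p)e.$$
All scores move by $O(\varepsilon^2)$, so $\mathrm{KL}=O(\varepsilon^4)$. Also $D=\varepsilon^2/C+O(\varepsilon^4)$ and $W=\sigma\varepsilon^2/C+O(\varepsilon^4)$. By (7), $\Delta F_\beta<0$ for small $\varepsilon>0$.

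**Excess risk.** By (2) and (6),
$$\Delta F_\beta-(1-\beta)\Delta R=t\Big(\beta g(1-h)D-W\,\mathbb E\Big[1-\frac{1-\beta(1-h_L)}m\Big]\Big).$$
Since $m/n\le1-\beta(1-h_L)\le1$, the expectation lies in $[0,1-1/n]$. So the right side is nonnegative when $\sigma(1-1/n)\le\beta g(1-h)$. This gives both (3) and the equivalence.

**In-batch negatives.** Here $g(1-h)=1-1/n$, so $\beta\ge\sigma$ suffices. If $\sigma=1$, then (4) reads
$$\mathbb E[1-1/m]\le\mathbb E[(g-1/m)\theta].$$
This would be an equality with $1-h_L$ in place of $\theta$. But $\theta<1-h_L$ whenever $h_L<1$, so (4) fails for every $\beta<1$. ∎

### B.5 Proof for Theorem 4

Let $G$ be either $F_\beta$ or $R_\beta$. Given any encoder, we construct a topic-constant one whose risk is strictly smaller, unless the given encoder is already topic-constant.

For a fixed topic vector, write $c=c_0$ and let $k$ range over the irrelevant positions. Define the convex function
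$$\psi(x,z)=(1-\beta)\log\Big(m+\sum_ke^{t(z_k-x)}\Big)+\frac{\beta t}n\sum_k(z_k-x).$$
It is the value of both losses when all relevant positions have score $x$ and the others have scores $z_k$. It satisfies $\partial_x\psi\le-\beta t(1-h_L)$.

Put $H_0=\min\{n,e^{2t}\}$. When $x\ge-1$ and all $z_k\in[-1,1]$, each irrelevant softmax weight is at most $H_0/n$. On this convex region,
$$0\le\frac{\partial\psi}{\partial(z_k-x)}\le\frac{tH_0}n,\qquad\nabla_z^2\psi\preceq\frac{t^2H_0}n\,\mathrm{Id}.\tag{8}$$

Set $\delta=\gamma/(9H)<1$, and define
$$\alpha_c=\max\{a_c,\delta a'_c\},\qquad\alpha'_c=\max\{a'_c,\delta a_c\},\qquad\kappa_c=\alpha_c\alpha'_c,\qquad\bar\kappa=\sum_c\pi_c\kappa_c.$$
Then $\alpha_c^2\le\kappa_c/\delta$ and $\alpha_c'^2\le\kappa_c/\delta$. The definition of $\Lambda$ gives $\mathbb E\sum_k\kappa_{c_k}\le n\Lambda\bar\kappa$. Finally, $\bar\kappa=0$ only for topic-constant encoders.

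**Step 1: raising the relevant scores.** By convexity of the exponential, the integrand of $R_\beta$ is at least $\psi(\bar s,(s_k)_k)$. The integrand of $F_\beta$ is that of $R_\beta$ minus $t(s_0-\bar s)$. Given the topics, the conditional means are
$$\mathbb E\bar s=M_c+\frac{W_c}m,\qquad\mathbb E(s_0-\bar s)=\Big(1-\frac1m\Big)W_c,\qquad\mathbb Es_k=\bar z_k:=\langle\bar u_c,\bar v_{c_k}\rangle.$$

Apply Jensen's inequality conditionally on the topics. By (5), $W_c/m\le\kappa_c$, so we may raise the first argument of $\psi$ to $M_c+\kappa_c$ and use the bound on $\partial_x\psi$. This gives
$$G\ge\mathbb E\,\psi(M_c+\kappa_c,\bar z)+t\,\mathbb E\big[\beta(1-h_L)\kappa_c-\chi W_c\big].$$
Here $\chi=\beta(1-h_L)/m$ for $R_\beta$, and $\chi=\beta(1-h_L)/m+1-1/m$ for $F_\beta$. In both cases $\chi\in[0,1]$, so $\chi W_c\le\sigma\kappa_c$. Hence
$$G\ge\mathbb E\,\psi(M_c+\kappa_c,\bar z)+t\gamma\bar\kappa.\tag{9}$$

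**Step 2: shrinking the means.** Rescale $\bar u_c$ to a vector $\hat u_c$ of norm $\sqrt{1-\alpha_c^2}$. Rescale $\bar v_c$ to a vector $\hat v_c$ of norm $\sqrt{1-\alpha_c'^2}$. At most one of the two vectors moves.

If $\bar u_c$ moves, then $\alpha_c=\delta\alpha'_c$, and the distance moved is at most
$$1-\sqrt{1-\alpha_c^2}\le\alpha_c^2=\delta\kappa_c.$$
The same bound holds if $\bar v_c$ moves.

Put $\hat x=\langle\hat u_c,\hat v_c\rangle+\kappa_c$ and $\hat z_k=\langle\hat u_c,\hat v_{c_k}\rangle$. Each difference $z_k-x$ has changed by at most $\delta(2\kappa_c+\kappa_{c_k})$. By (8),
$$\mathbb E\,\psi(\hat x,\hat z)-\mathbb E\,\psi(M_c+\kappa_c,\bar z)\le tH_0\delta(2+\Lambda)\bar\kappa\le\frac{t\gamma\bar\kappa}3.\tag{10}$$

**Step 3: returning to the sphere.** Take a unit vector $w_c$ orthogonal to $\hat u_c$ and $\hat v_c$, and put
$$\tilde u_c=\hat u_c+\alpha_cw_c,\qquad\tilde v_c=\hat v_c+\alpha'_cw_c.$$
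These are unit vectors with $\langle\tilde u_c,\tilde v_c\rangle=\hat x$. They define a topic-constant encoder.

*Case $d\ge C+1$.* Choose the $w_c$ orthonormal, in $C$ additional coordinates. The irrelevant scores are then exactly $\hat z_k$, so the risk is $\mathbb E\psi(\hat x,\hat z)$.

Project each $\tilde v_c$ onto the span of $\tilde u_1,\dots,\tilde u_C$, and restore its unit length along one common direction orthogonal to that span. No score changes, and the encoder now lies in dimension at most $C+1$.

*Case $d-2\ge27tH^2/\gamma^2$.* Draw the $w_c$ independently, each uniform on the unit sphere of a $(d-2)$-dimensional subspace orthogonal to $\hat u_c$ and $\hat v_c$. An irrelevant score is then $\hat z_k+\xi_k$, where
$$\xi_k=\alpha_c\langle w_c,\tilde v_{c_k}\rangle+\alpha'_{c_k}\langle\hat u_c,w_{c_k}\rangle.$$
Since $c_k\ne c$, the first term has mean zero given $w_{c_k}$. So the two terms are centred and uncorrelated, and
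$$\mathbb E_w\xi_k^2\le\frac{\alpha_c^2+\alpha_{c_k}'^2}{d-2}\le\frac{\kappa_c+\kappa_{c_k}}{\delta(d-2)}.$$
By Taylor's theorem and (8), the mean risk of this random encoder exceeds $\mathbb E\psi(\hat x,\hat z)$ by at most
$$\frac{t^2H_0(1+\Lambda)\bar\kappa}{2\delta(d-2)}\le\frac{9t^2H^2\bar\kappa}{\gamma(d-2)}\le\frac{t\gamma\bar\kappa}3.$$

**Conclusion.** In both cases, (9) and (10) show that some topic-constant encoder in $\mathbb R^d$ has risk at most $G-t\gamma\bar\kappa/3$. Minimizers exist by compactness, and they must have $\bar\kappa=0$.

On topic-constant encoders, $F_\beta$ and $R_\beta$ coincide and do not depend on the laws $J_c$. The argument also applies to $J_c=\mu_c\otimes\nu_c$, for which $W_c=0$. So all these risks have the same minimizers.

**Sharpness.** Take symmetric sampling with $m=hn$ in every list. Let each $J_c$ be the $2\times2$ law with diagonal entries $(1+\sigma)/4$ and off-diagonal entries $(1-\sigma)/4$.

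As $C,n,t\to\infty$, the two sides of (4) tend to $\sigma$ and $\beta(1-h)$. If $\sigma>\beta(1-h)$, then (4) eventually fails, and Appendix B.4 shows that $s^*$ does not minimize $F_\beta$. It does minimize $R_\beta$, because $\Delta R_\beta=(1-\beta)\Delta R+gt\beta B(s')\ge0$ by (6). ∎
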